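# The effective sample size of generalized propensity score matching for quantile exposure-response functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations generalized propensity score (GPS) caliper matching effectively uses to estimate a causal quantile at a fixed exposure level. Available theory sets the scale parameter $\lambda$ to one and gives an error of order $(N\delta)^{-1/2}$ for a shrinking caliper $\delta$. We study the unsmoothed estimator with Manhattan distance, a Normal linear GPS model fitted on the same sample, and covariates with a regular density on a compact convex set. For every $\lambda\in(0,1)$ we prove a central limit theorem whose variance is given by a one-dimensional Johnson–Mehl tessellation. Above a threshold the caliper has no effect on the limit. Up to a logarithmic factor, the error then has order $N^{-1/4}$ under fixed confounding, and order $N^{-1/8}$ in a randomized experiment at any level other than the mean exposure. With $\lambda=1$, the same experiment gives order $N^{-1/4}$ if $\delta\gg N^{-1/2}$, and the estimator can be inconsistent if $\delta\asymp N^{-1/2}$. Evaluating every score at the target exposure, with $\lambda=1$ and $\delta=o(N^{-1/3})$, restores the order $(N\delta)^{-1/2}$.

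*Keywords: Caliper, Continuous treatment, Johnson–Mehl tessellation, Mixed normal limit, Quantile effect, Weak confounding*

## 1 Introduction

Matching lets an investigator adjust for confounding before looking at outcomes. When it is done with replacement, its precision depends on how the matches are spread over the sample. A large matched dataset may consist of many copies of a few units.

For binary treatments this is well understood. Abadie and Imbens (2006) computed the variance due to repeated matches on a scalar covariate, and Abadie and Imbens (2016) treated an estimated propensity score. Chen and Han (2024) obtained the limiting variance in every dimension from the moments of Voronoi cells. In these works the two groups have densities on a common support.

For continuous exposures, Wu et al. (2022) introduced caliper matching on the Generalized Propensity Score (GPS, Hirano and Imbens 2004). Merlo et al. (2023) used it to estimate the Quantile Exposure-Response Function (QERF) and the Quantile Exposure Effect (QEE). The algorithm has a caliper $\delta$ and a scale parameter $\lambda$, which weighs distance in the GPS against distance in the exposure. Both papers develop their theory for $\lambda=1$, $\delta=o(N^{-1/3})$ and $N\delta\to\infty$, and report the rate $(N\delta)^{-1/2}$. In practice $\lambda$ is tuned, and the simulations of Merlo et al. (2023) search over $\{0.2,0.4,\dots,1\}$.

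Two features of the algorithm have no counterpart for binary treatments. First, the observed units fill a strip in the plane of GPS and exposure, while the template units to be matched lie on a line. If $\lambda<1$, only units very near that line are used. Second, an observed unit is scored at its own exposure, while a template is scored at the target exposure. If the covariates predict the exposure poorly, differences in the score mostly reflect differences in exposure.

In this paper we work out the consequences of both features for the unsmoothed estimator, under a Normal linear exposure model and the regularity conditions of Section 2. The table gives the order of the error when the two matching variables are standardized by constants. In the second row the target differs from the mean exposure.

| | $\lambda=1$ | $0<\lambda<1$ |
|---|---|---|
| Fixed confounding | $(N\delta)^{-1/2}$ if $\delta\le N^{-1/3-c}$, $c>0$ | $N^{-1/4}$ if $\delta\gg N^{-1/2}$ |
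| Randomized exposure | $N^{-1/4}$ if $\delta\gg N^{-1/2}$; can be inconsistent if $\delta\asymp N^{-1/2}$ | $N^{-1/8}$ if $\delta\gg N^{-3/4}$ |

To our knowledge only the upper left entry was known. Each rate comes with an explicit limit distribution, and our theorems also allow confounding that vanishes with $N$.

Several ingredients come from earlier work. The tessellation is that of Johnson and Mehl (1939). Its cell moments were studied by Meijering (1953) and Gilbert (1962), and for general nucleation rates by Farjas and Roura (2008). Our local approximation follows the method of Penrose and Yukich (2003). Lee et al. (2023) pointed out that balance after GPS matching should be checked together with preservation of the covariate distribution, and Theorem 2 identifies a limit in which that distribution is distorted. The remedy in Theorem 3 is the matching rule of Yang et al. (2016) for categorical treatments, applied inside the caliper.

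Section 2 gives the assumptions, and Section 3 defines the estimator and states the main results. Section 4 applies them to randomized experiments, and Section 5 concludes. All proofs are in the Supplementary Materials at the end of the paper.

## 2 Methodology

For each $N$ we observe independent and identically distributed triples $(\mathbf C_j,W_j,Y_j)$, $j=1,\dots,N$, of covariates in $\mathbb R^d$, exposure and outcome. Fix an exposure level $w$ and $\tau\in(0,1)$. Let $F_w$ be the distribution function of the potential outcome $Y_j(w)$. The QERF is $q=q_\tau(w)=\inf\{y:F_w(y)\ge\tau\}$, and the QEE is $\Delta_\tau(w,w')=q_\tau(w)-q_\tau(w')$.

**Assumption 1.** (Consistency and Unconfoundedness) $Y_j=Y_j(W_j)$, and the distribution function $F(y\mid u,\mathbf c)$ of $Y_j$ given $W_j=u$ and $\mathbf C_j=\mathbf c$ equals that of $Y_j(u)$ given $\mathbf C_j=\mathbf c$.

**Assumption 2.** (Exposure) $W_j=\alpha+\beta_N'\mathbf C_j+\sigma\varepsilon_j$, where $\sigma>0$, $\varepsilon_j\sim\mathcal N(0,1)$ is independent of $\mathbf C_j$, and $\beta_N\to\beta$. If $\beta=0$, then $w\ne\alpha$.

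**Assumption 3.** (Covariates) $\mathbf C_j$ has a fixed density $p$, supported on a compact convex set on which it is Lipschitz and positive. We normalize $\mathbf C_j$ to have mean zero and identity covariance.

**Assumption 4.** (Smoothness) $F(y\mid u,\mathbf c)$ does not depend on $N$ and is Lipschitz in $(y,u,\mathbf c)$ for $u$ near $w$. Moreover $0<F(q\mid w,\mathbf c)<1$ for all $\mathbf c$, and $F_w$ has a derivative $f_w>0$ at $q$.

Thus $F_w(y)=\mathbb E F(y\mid w,\mathbf C)$, and overlap holds near $w$. A randomized experiment has $\beta_N=0$. We measure the strength of confounding by
$$s_N=\max\{|\beta_N|,N^{-1/2}\},$$
which is the order of the fitted slope. For a unit vector $\gamma$, let $h_\gamma$ be the density of $\gamma'\mathbf C$.

The variance will involve the following function. Let $\mu$ be the uniform distribution on $[0,\zeta]$, or the point mass at zero if $\zeta=0$. Take a Poisson process of points $(z,b)$ with intensity $dz\,\mu(db)$, and assign each $x\in\mathbb R$ to the point that minimizes $|z-x|+b$. The resulting cells form a Johnson–Mehl tessellation. Let $\Gamma(\zeta)$ be the mean length of the cell containing the origin.

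**Lemma 1.** (Cell length) *With $\Lambda(t)=2\int(t-b)_+\,\mu(db)$,*
$$\Gamma(\zeta)=2\int_0^\infty\Lambda(t)e^{-\Lambda(t)}dt+2\int e^{\Lambda(b)}\Big(\int_b^\infty e^{-\Lambda(t)}dt\Big)^2\mu(db).\tag{1}$$
*The function $\Gamma$ is continuous, $\Gamma(0)=3/2$, and $\Gamma(\zeta)>3/2$ for $\zeta>0$. As $\zeta\to\infty$,*
$$\Gamma(\zeta)/\sqrt\zeta\to c_*=\tfrac12\sqrt\pi\,(1+\log2).$$

This is a classical type of calculation, and we include its proof for completeness.

## 3 Estimation

Let $\widehat\theta=(\widehat\alpha,\widehat\beta,\widehat\sigma)$ be the maximum likelihood estimate from the full sample. With $\phi$ and $\Phi$ the standard Normal density and distribution function, the fitted GPS is
$$\widehat e(u,\mathbf c)=\widehat\sigma^{-1}\phi\{(u-\widehat\alpha-\widehat\beta'\mathbf c)/\widehat\sigma\}.$$
Throughout, $\lambda\in(0,1]$ is fixed, $\delta\to0$, and $N\delta\ge N^{c_0}$ for some $c_0>0$.

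We use the Manhattan distance, as in the `CausalGPS` package (Khoshnevis et al. 2023). Each template $(w,\mathbf C_i)$, $i=1,\dots,N$, is matched to the unit $j$ with $|W_j-w|\le\delta$ that minimizes
$$|\widehat e(W_j,\mathbf C_j)-\widehat e(w,\mathbf C_i)|+\widehat\kappa\,|W_j-w|,\qquad\widehat\kappa=\frac{(1-\lambda)S_e}{\lambda S_W}.\tag{2}$$
Here $S_e$ and $S_W$ standardize the GPS and the exposure. They may be positive constants, in which case we put $\kappa_N=\widehat\kappa$. They may also be the sample ranges, as in Wu et al. (2022). Then $S_e\to(2\pi\sigma^2)^{-1/2}$ and $S_W\sim2\sigma\sqrt{2\log N}$ in probability, so $\widehat\kappa=\kappa_N\{1+o_p(1)\}$ with
$$\kappa_N=\frac{1-\lambda}{4\lambda\sigma^2\sqrt{\pi\log N}}.$$

Let $K_j$ be the number of templates matched to unit $j$. The empirical estimator $\widehat q_\tau(w)$ of Merlo et al. (2023) is the $\tau$-th quantile of
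$$\widehat F_w(y)=\frac1N\sum_jK_j\mathbf 1(Y_j\le y).$$
Its effective sample size, in the sense of Kish (1965), is $\widehat n=N^2/\sum_jK_j^2$.

### 3.1 Asymptotic Properties

Write $A_N\asymp_pB_N$ if the ratio and its inverse are bounded in probability. Put
$$n_N=\min\big\{N\delta,\ Ns_N,\ (Ns_N/\kappa_N)^{1/2}\big\},\tag{3}$$
where the last term is infinite if $\lambda=1$. The first term counts the units in the caliper. The second counts those whose score lies in the range of the template scores. The third counts those close enough to the line $W=w$ to be selected.

Let $\mathbf C$ be a new covariate vector and hold $\widehat\theta$ fixed. Denote by $\widehat g$ the density of $\widehat e(w,\mathbf C)$, and let $\widehat m(r)=\mathbb E[F(q\mid w,\mathbf C)\mid\widehat e(w,\mathbf C)=r]$. Define
$$V_N=\frac1{2N\delta}\int\widehat m(r)\{1-\widehat m(r)\}\,\Gamma\big(2N\kappa_N\delta^2r\,\widehat g(r)\big)\,\frac{\widehat g(r)}r\,dr.\tag{4}$$

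**Theorem 1** (Asymptotic Normality for a general scale parameter). *Let Assumptions 1–4 hold. Suppose that $\lambda<1$, or that $\lambda=1$ and $\delta/s_N=O\{(N\delta)^{-1/2-c_1}\}$ for some $c_1>0$. Then $\widehat n\asymp_pn_N$, $V_N\asymp_p1/n_N$, and*
$$f_wV_N^{-1/2}\{\widehat q_\tau(w)-q_\tau(w)\}\overset d\to\mathcal N(0,1).\tag{5}$$
*The left side is asymptotically independent of $\sqrt N(\widehat\beta-\beta_N)$.*

For $\lambda=1$, (4) contains the factor $3/2$ familiar from Abadie and Imbens (2006) and Wu et al. (2022). By Lemma 1, any $\lambda<1$ makes (4) larger. The density $\widehat g$ may be unbounded, as it is whenever $w$ lies inside the range of the fitted mean exposure.

**Corollary 1** (Fixed confounding). *Let Assumptions 1–4 hold with $\beta_N=\beta\neq0$. Suppose that $\lambda<1$ and $N\kappa_N\delta^2\to\infty$. Define $g$ and $m$ as above, using the true GPS. Then*
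$$(N/\kappa_N)^{1/4}\{\widehat q_\tau(w)-q_\tau(w)\}\overset d\to\mathcal N\Big(0,\ \frac{c_*}{\sqrt2f_w^2}\int m(r)\{1-m(r)\}\frac{g(r)^{3/2}}{r^{1/2}}dr\Big).$$

The caliper has disappeared from both the rate and the variance.

We next let $\lambda=1$ and allow the caliper to be comparable to $s_N$ or larger. For $a>0$ define
$$R_{a,\gamma}(x)=\int_{x-a}^{x+a}\frac{h_\gamma(t)\,dt}{\mathbb P(|\gamma'\mathbf C-t|\le a)},\qquad F_{a,\gamma}(y)=\mathbb E[R_{a,\gamma}(\gamma'\mathbf C)F(y\mid w,\mathbf C)].$$
Put $\widehat a=\delta/|\widehat\beta|$, $\widehat\gamma=\widehat\beta/|\widehat\beta|$ and $e_0=\sigma^{-1}\phi\{(w-\alpha)/\sigma\}$.

**Theorem 2** (Matching on the GPS alone). *Let Assumptions 1–4 hold and let $\lambda=1$.*

*(i) For every $y$, $\widehat F_w(y)-F_{\widehat a,\widehat\gamma}(y)\overset p\to0$.*

*(ii) If $\delta/s_N\to\infty$ and $Ns_N^3\to0$, the conclusions of Theorem 1 hold with $n_N=Ns_N$ and*
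$$V_N=\frac{3\tau(1-\tau)}{2N|\widehat\beta|e_0}\int h_{\widehat\gamma}(x)^2dx.$$

Part (i) says that matching reweights the population by $R_{a,\gamma}$. This weight tends to one inside the support as $a\to0$, and it equals one if $a$ exceeds the length of the range $[x_-,x_+]$ of $\gamma'\mathbf C$. For intermediate $a$, the denominators in $R_{a,\gamma}(x_+)$ exceed $\mathbb P(\gamma'\mathbf C\ge x_+-a)$, so $R_{a,\gamma}(x_+)<1$. The same holds at $x_-$. Both covariate tails are therefore under-represented.

**Corollary 2** (Consistency). *If $\lambda<1$ or $\sqrt N\delta\to0$, then $\widehat q_\tau(w)$ is consistent under Assumptions 1–4. If $\lambda=1$ and $\sqrt N\delta\not\to0$, there is a model satisfying these assumptions in which it is inconsistent for every $\tau\ne1/2$. If $\sqrt N\delta$ has a finite positive limit, this model can be a randomized experiment.*

In the example used in the proof, the reweighting preserves the mean of the covariate and the mean and median of the outcome. All other outcome quantiles move toward the median.

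A small change to (2) removes the dependence of the rate on $s_N$.

**Theorem 3** (Scoring at the target exposure). *Let Assumptions 1–4 hold, with $\lambda=1$ and $\delta=o(N^{-1/3})$. Replace $\widehat e(W_j,\mathbf C_j)$ by $\widehat e(w,\mathbf C_j)$ in (2). Then the conclusions of Theorem 1 hold with $n_N$ replaced by $N\delta$, and with $V_N$ given by (4) at $\kappa_N=0$.*

**Corollary 3** (Intervals and the QEE). *In the setting of Theorem 1, 2(ii) or 3, fix $z>0$. The interval between the quantiles of $\widehat F_w$ at levels $\tau\pm z/(2\sqrt{\widehat n})$ covers $q_\tau(w)$ with probability at least $2\Phi(z)-1-o(1)$. If the assumptions also hold at $w'\ne w$, then*
$$\frac{\widehat q_\tau(w)-\widehat q_\tau(w')-\Delta_\tau(w,w')}{\{V_N(w)/f_w^2+V_N(w')/f_{w'}^2\}^{1/2}}\overset d\to\mathcal N(0,1).$$

## 4 Application to Randomized Experiments

When $\beta_N=0$, the template scores differ only through the estimation error in $\widehat\beta$. That error determines the effective sample size and remains in the limit distribution.

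Let $U\sim\mathcal N_d(0,\sigma^2\mathbf I)$ and $Z\sim\mathcal N(0,1)$ be independent. Put $\gamma=U/|U|$, $m_\gamma(x)=\mathbb E[F(q\mid w,\mathbf C)\mid\gamma'\mathbf C=x]$ and $e_1=|w-\alpha|e_0/\sigma^2$.

**Corollary 4** (Randomized exposure). *Let Assumptions 1–4 hold with $\beta_N=0$.*

*(i) If $\lambda<1$ and $N^{3/2}\kappa_N\delta^2\to\infty$, then $\widehat n\asymp_pN^{1/4}\kappa_N^{-1/2}$ and*
$$N^{1/8}\kappa_N^{-1/4}\{\widehat q_\tau(w)-q_\tau(w)\}\overset d\to\frac{\{c_*\int m_\gamma(1-m_\gamma)h_\gamma^{3/2}\}^{1/2}}{f_w\,(2e_0e_1|U|)^{1/4}}\,Z.$$

*(ii) If $\lambda=1$ and $\sqrt N\delta\to\infty$, then $\widehat n\asymp_pN^{1/2}$ and*
$$N^{1/4}\{\widehat q_\tau(w)-q_\tau(w)\}\overset d\to\frac1{f_w}\Big\{\frac{3\tau(1-\tau)\int h_\gamma^2}{2e_0|U|}\Big\}^{1/2}Z.$$

Neither limit is Normal, and the second has infinite variance when $d=1$. In case (i) with constant $\kappa_N$, halving the error requires 256 times as many observations.

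The caliper $\delta=N^{-2/5}$ meets the rate conditions of Wu et al. (2022) and Merlo et al. (2023). With $\lambda=1$ it gives the order $N^{-1/4}$ here, whereas $(N\delta)^{-1/2}=N^{-3/10}$. Their rate for the estimated GPS therefore does not extend to randomized experiments. The modified rule of Theorem 3 does attain $N^{-3/10}$.

## 5 Conclusions

In the model studied here, the precision of GPS matching is limited by the three quantities in (3), and the number of units in the caliper is only one of them. Matching on the exposure or weakening the confounding can each cost a power of $N$. The quantity $\widehat n$ reveals this loss without using outcomes, so it can be reported with the balance measures at the design stage.

Our results are pointwise in $w$ and take $(\delta,\lambda)$ as given. They do not cover kernel smoothing across bins or a GPS fitted by machine learning. For $\lambda=1$ outside the ranges of Theorems 1 and 2(ii), we have obtained only the probability limit of the original estimator.

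## Supplementary Materials

We write $\lesssim$ and $\asymp$ for bounds up to constants that do not depend on $N$.

### S.1 Proof of Lemma 1

The difference between the costs of two points is monotone in $x$, so cells are intervals. A point $(0,b)$ wins $x$ exactly when the triangle $\{(z,b'):|z-x|+b'<|x|+b\}$ is empty. This triangle has mass $\Lambda(b+|x|)$.

By the Mecke formula and stationarity, $\Gamma$ is the integral, against $\mu(db)\,dx_1dx_2$, of the probability that the triangles of $x_1$ and $x_2$ are both empty. If $x_1x_2>0$, the triangles are nested. These pairs contribute $4\int\mu(db)\int_b^\infty(t-b)e^{-\Lambda(t)}dt$, which is the first term of (1). If $x_1x_2<0$, the intersection is $\{|z|+b'<b\}$, which has mass $\Lambda(b)$. This gives the second term.

Since $\Lambda'(t)=2\mu[0,t]\le2$, the first term is at least one, with equality only if $\zeta=0$. Also $\int\mu(db)\int_b^\infty e^{-\Lambda}=1/2$. By Jensen's inequality the second term is at least $1/2$, with equality if $\zeta=0$. Continuity follows from dominated convergence.

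For $\zeta\ge1$, rescale $t$ and $b$ by $\sqrt\zeta$. The rescaled $\Lambda$ equals $t^2$ on $[0,\sqrt\zeta]$ and has derivative at least 2 on $[1,\infty)$. Dominated convergence gives
$$\Gamma(\zeta)/\sqrt\zeta\to2\int_0^\infty t^2e^{-t^2}dt+2\int_0^\infty e^{b^2}\Big(\int_b^\infty e^{-t^2}dt\Big)^2db.$$
The first term is $\sqrt\pi/2$. In polar coordinates the squared integral is $\int_0^{\pi/4}e^{-b^2/\sin^2u}du$. The second term is therefore $\sqrt\pi\int_0^{\pi/4}\tan u\,du=\tfrac12\sqrt\pi\log2$. ∎

It follows that $\Gamma(\zeta)\asymp1+\sqrt\zeta$, and that $\Gamma(u\zeta)/\Gamma(\zeta)\to1$ uniformly in $\zeta$ as $u\to1$.

### S.2 Three preliminary lemmas

For a Lipschitz function $\psi$ with values in $[0,1]$, put $h_{\gamma,\psi}(x)=\int_{\gamma'\mathbf c=x}\psi p$, so that $h_{\gamma,1}=h_\gamma$. Let $D_\gamma(x)=\min(x-x_-,x_+-x)$.

**Lemma S1.** *On $(x_-,x_+)$ the function $h_{\gamma,\psi}$ is locally Lipschitz and, uniformly in $\gamma$,*
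$$D_\gamma^{d-1}\lesssim h_\gamma\lesssim1,\qquad|h'_{\gamma,\psi}|\lesssim h_\gamma/D_\gamma.$$
*The constants depend on $\psi$ only through its Lipschitz constant. If $\gamma_N\to\gamma$, then $h_{\gamma_N,\psi}\to h_{\gamma,\psi}$ locally uniformly on $(x_-,x_+)$.*

*Proof.* The upper bound is immediate. The support contains the convex hull of a fixed ball and the two extreme points in direction $\gamma$, which gives the lower bound.

Let $x<x'$. Consider the homothety centred at an upper extreme point, with ratio $r=(x_+-x')/(x_+-x)$. It maps the section at $x$ into the section at $x'$ and moves points by $O(1-r)$. For a positive Lipschitz integrand, the integral over the second section is thus at least $r^{d-1}\{1-O(1-r)\}$ times the integral over the first. A lower extreme point gives the reverse comparison. So the logarithm of the section integral has derivative $O(1/D_\gamma)$. Apply this to $p$ and $(1+\psi)p$, and subtract.

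The last claim follows from weak convergence and equicontinuity. ∎

**Lemma S2.** *Put $\theta_N=(\alpha,\beta_N,\sigma)$, and let $\mathcal Z\sim\mathcal N(0,\sigma^2\operatorname{diag}(\mathbf I_{d+1},1/2))$ be independent of the data. Replacing $\widehat\theta$ by $\theta_N+\mathcal Z/\sqrt N$ throughout changes the joint law of $(\widehat\theta,(K_j)_j,\widehat F_w)$ by $o(1)$ in total variation.*

*Proof.* Call unit $j$ *revealed* if $|W_j-w|\le\delta$, or $|\varepsilon_j|\le N^{-1/4}$, or $|\varepsilon_j|\ge\sqrt{\log N}$. Let $\mathcal D$ consist of all covariates, the set of revealed units, and their exposures and outcomes.

With probability tending to one, the extremes that define the two sample ranges are attained at revealed units. This holds simultaneously for all parameter values within a fixed multiple of $N^{-1/2}$ of $\theta_N$. On that event, the match counts and $\widehat F_w$ are functions of $\mathcal D$ and the parameter value. It therefore suffices to show that the law of $\sqrt N(\widehat\theta-\theta_N)$ given $\mathcal D$ converges to that of $\mathcal Z$ in total variation, in probability.

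Put $X_j=(1,\mathbf C_j')'$ and $S=(S_1,S_2)=N^{-1/2}\sum_j(X_j\varepsilon_j,\varepsilon_j^2-1)$. Given $\mathcal D$, the hidden errors are independent. Each is Normal, conditioned to avoid at most four intervals whose total probability tends to zero uniformly.

The conditional means of the summands of $S$ are independent and centred, with second moments $o(1)$. Hence $\mathbb E[S\mid\mathcal D]=o_p(1)$. The conditional covariance tends to $\operatorname{diag}(\mathbf I_{d+1},2)$, and the hidden summands have bounded third moments. So the conditional characteristic function converges pointwise to the Gaussian one.

To dominate it, let $\chi_j(a,b)=\mathbb E[e^{i(a\varepsilon_j+b\varepsilon_j^2)}\mid\mathcal D]$ for a hidden unit. The hidden densities have uniformly bounded variation. For such densities, van der Corput's lemma (Stein 1993, Chapter VIII) bounds an oscillatory integral over an interval by $O(u^{-1/2})$ if the second derivative of the phase is at least $u$ in modulus. The bound is $O(u^{-1})$ if the first derivative is monotone and at least $u$ in modulus.

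If $|b|\ge|a|^{1/2}$, this gives $|\chi_j|\lesssim|b|^{-1/2}$. Otherwise, use the second bound on $|\varepsilon|\le|a|^{1/2}/4$ and Chebyshev's inequality outside, to get $|\chi_j|\lesssim|a|^{-1}$. On bounded sets use a Taylor expansion near zero, and uniform convergence to the unconditioned characteristic function elsewhere. Together these give, for large $N$ and some $c>0$,
$$|\chi_j(a,b)|\le(1+a^2+b^2)^{-c}.$$

The $X_j$ are bounded, and the Gram matrix of the hidden units, divided by $N$, tends to the identity. Hence, uniformly in $t_1$, a positive fraction of hidden units satisfy $|t_1'X_j|\gtrsim|t_1|$. With probability tending to one, the conditional characteristic function of $S$ is thus at most
$$(1+c'|t|^2/N)^{-c'N}\le(1+c''|t|^2)^{-d-3}.$$
Fourier inversion and Scheffé's lemma give convergence of the conditional law of $S$ in total variation.

Finally, with $M=N^{-1}\sum_jX_jX_j'$,
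$$\sqrt N(\widehat\theta-\theta_N)=\sigma\Big(M^{-1}S_1,\ \sqrt N\big\{(1+S_2/\sqrt N-S_1'M^{-1}S_1/N)^{1/2}-1\big\}\Big).$$
This map is injective and converges locally in $C^1$ to $\sigma(S_1,S_2/2)$. A change of variables completes the proof. ∎

All limit statements can be checked along subsequences. We may therefore suppose that $\sqrt N\beta_N$ converges or that its norm diverges, and then condition on $\mathcal Z$. For almost every value of $\mathcal Z$, the fitted parameter becomes a **deterministic** sequence
$$(\tilde\alpha,\tilde\beta,\tilde\sigma)=\theta_N+O(N^{-1/2}),\qquad s=|\tilde\beta|\asymp s_N.$$
It suffices to prove the theorems for such sequences. Asymptotic independence then follows because the limit in (5) does not depend on $\mathcal Z$. Put $\gamma=\tilde\beta/s$ and $a=\delta/s$. In the caliper, the true GPS equals the working GPS times $1+O(N^{-1/2})$.

Fix a deterministic $\delta'\le\delta$, and call the units with $|W_j-w|\le\delta'$ *donors*. Let $j(\mathbf c)$ be the best donor for the template $(w,\mathbf c)$.

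**Lemma S3.** *Let $G$ be a deterministic set of covariate values. Suppose that, with probability tending to one, $j(\mathbf c)$ is the best unit in the whole caliper for every $\mathbf c\in G$. Put $p_j=\int_G\mathbf 1\{j(\mathbf c)=j\}p(\mathbf c)d\mathbf c$ and $r_N=\delta'+N^{-1/2}+\mathbb P(\mathbf C\notin G)$. Then, for any deterministic $y=y_N$,*
$$\widehat F_w(y)=\sum_jp_j\mathbf 1(Y_j\le y)+O_p(r_N),\qquad\sum_j(K_j/N-p_j)^2=O_p(r_N^2).\tag{6}$$
*Up to $o(1)$ in total variation, the donors form a Poisson process with the same intensity measure, independent of $\widehat\kappa$.*

*Proof.* Let $\tilde\varepsilon_j=W_j-\tilde\alpha-\tilde\beta'\mathbf C_j$. Call a unit *extreme* if it is not a donor and satisfies $|\tilde\varepsilon_j|\le N^{-1/2}$ or $|\varepsilon_j|\ge\sqrt{\log N}$.

With probability tending to one, the sample ranges are determined by extreme units. This is clear except for the largest score. The smallest $|\tilde\varepsilon_j|$ is $O_p(1/N)$. For fixed $A$, the expected number of donors with $|\tilde\varepsilon_j|\le A/N$ is
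$$O\{A\,\mathbb P(|\tilde\alpha+\tilde\beta'\mathbf C-w|\le\delta+A/N)\}=o(1).$$
So we may compute $\widehat\kappa$ from the extreme units alone.

A unit is a donor or extreme with probability $\pi_N=O(\delta'+N^{-1/2})$. Condition on these units, which fixes $j(\cdot)$. Their own templates form a fraction $O_p(\pi_N)$ of the total. The other templates are independent, with a law within $\pi_N$ of that of $\mathbf C$ in total variation. Markov's inequality for the templates outside $G$, and the multinomial variance bound for those inside, give (6).

The total variation distance between $\mathrm{Bin}(N,\pi_N)$ and $\mathrm{Poisson}(N\pi_N)$ is at most $\pi_N$ (Barbour and Hall 1984). The donors and extreme units can thus be replaced by a Poisson process. They occupy disjoint regions, so they become independent. ∎

From now on the donors are Poisson. By conditioning, we treat $\widehat\kappa$ as a deterministic sequence $\kappa=\kappa_N\{1+o(1)\}$.

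### S.3 Proof of Theorem 1

Put $n=\min\{N\delta,(Ns/\kappa_N)^{1/2}\}$. Under the hypotheses $n\asymp n_N$, $n=o(N)$ and $\log N=O(\log n)$. Let $y=y_N\to q$ and $\psi=F(y\mid w,\cdot)$.

**Step 1: coordinates.** Put $x_0=(w-\tilde\alpha)/s$, $\rho(t)=\tilde\sigma^{-1}\phi(st/\tilde\sigma)$ and $\omega(t)=|\rho'(t)|/s$. A template has position $t=|\gamma'\mathbf c-x_0|$. An observed unit has coordinates
$$v_j=(W_j-w)/s,\qquad T_j=|\gamma'\mathbf C_j-v_j-x_0|.$$
After division by $s$, the cost (2) is $|\rho(T_j)-\rho(t)|/s+\kappa|v_j|$. Since $\rho$ is monotone on $[0,\infty)$, the positions matched to a given donor form an interval, its *cell*.

Define
$$k_\psi(T,v)=h_{\gamma,\psi}(x_0+v+T)+h_{\gamma,\psi}(x_0+v-T).$$
Template positions have density $k(t)=k_1(t,0)$. With $m(t)=k_\psi(t,0)/k(t)$, we have $\int km=F_w(y)$. The points $(T_j,v_j)$ have intensity
$$Ns\,\rho(T)k_1(T,v)\{1+O(N^{-1/2})\}.\tag{7}$$
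The working GPS is constant given $(T_j,v_j)$, so
$$m_j:=\mathbb P(Y_j\le y\mid T_j,v_j)=\frac{k_\psi(T_j,v_j)}{k_1(T_j,v_j)}+O(s|v_j|+N^{-1/2}).\tag{8}$$

Let $D(t)$ be the distance from $t$ to $\{0,|x_--x_0|,|x_+-x_0|\}$. The support of $k$ has bounded length, and on it
$$D\lesssim1,\qquad D^{d-1}\lesssim k\lesssim1,\qquad\rho\asymp1,\qquad\omega(t)\asymp\min(t,1)\gtrsim D(t).$$
The last relation uses $w\ne\alpha$ when $\beta=0$.

Suppose $\Delta=|T-t|+|v|\le D(t)/2$. Each term of $k_1$ either stays zero or stays at distance at least $D(t)/2$ from the endpoints $x_\pm$. Lemma S1 and the formula for $\rho$ then give
$$\frac{k_1(T,v)}{k(t)},\ \frac{\rho(T)}{\rho(t)},\ \frac{\omega(T)}{\omega(t)}=1+O\Big(\frac\Delta{D(t)}\Big),\qquad\frac{k_\psi(T,v)}{k_1(T,v)}=m(t)+O\Big(\frac\Delta{D(t)}\Big).\tag{9}$$

**Step 2: local scales.** Define the following functions of $t$, with $\bar v=a$ if $\kappa=0$:
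$$\zeta=\frac{2N\kappa\delta^2\rho k}{s\omega},\qquad\ell=\frac{\Gamma(\zeta)}{2N\delta\rho k},\qquad\bar v=\min\{a,\omega\ell/\kappa\}.$$
Then $\kappa a/(\omega\ell)=\zeta/\Gamma(\zeta)$. By Lemma 1,
$$\ell\asymp\frac1{N\delta k}+\Big(\frac\kappa{Nsk\omega}\Big)^{1/2},\qquad2Ns\rho k\,\ell\bar v=\min\{\Gamma(\zeta),\Gamma(\zeta)^2/\zeta\}\asymp1.\tag{10}$$
The template score has density $k/(s\omega)$ at $\rho(t)$. A change of variables in (4) gives
$$V_N\sim\int k^2\ell\,m(1-m)\,dt,$$
where $m(1-m)\asymp1$ by Assumption 4.

For a small fixed $\epsilon_0$, let $G_0=\{k>0,\ D\ge\epsilon_0\}$. On $G_0$ we have $k\asymp1$ and $\ell\asymp1/n$, with constants depending on $\epsilon_0$. Outside it,
$$\int_{G_0^c}k^2\ell\,dt\lesssim\frac1n\int_{D<\epsilon_0}(1+D^{-1/2})\,dt\lesssim\frac{\sqrt{\epsilon_0}}n.\tag{11}$$
Thus $V_N\asymp1/n$.

Choose $0<\xi<1/(8d)$, with $\xi<c_1/2$ if $\lambda=1$. Put
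$$\epsilon=n^{-1/2-\xi},\qquad\eta=n^{-1/2+4\xi},\qquad G=\{D\ge\epsilon,\ k\ge\eta\},\qquad\delta'=s\min(a,\epsilon).$$
We identify $G$ with the corresponding set of covariate values. Since $k\gtrsim D^{d-1}$, its complement has probability $O(\epsilon+\eta^{d/(d-1)})$, the second term being absent if $d=1$. Hence $r_N=o(n^{-1/2})$.

On $G$, (10) gives $\ell\lesssim n^{-1/2-3\xi/2}$. If $\lambda<1$, then $\bar v\lesssim\ell\sqrt{\log N}$. If $\lambda=1$, then $\bar v=a\lesssim n^{-1/2-2\xi}$. With $A_N=\log^2n$, it follows that
$$A_N(\ell+\bar v)\lesssim n^{-1/2-5\xi/4}=o(\epsilon)\quad\text{uniformly on }G.\tag{12}$$

**Step 3: localization.** Fix $t\in G$ and $1\le A\le A_N$, and evaluate $\ell$, $\omega$ and $\bar v$ at $t$. Consider the box
$$B_A(t)=\{|T-t|\le20A\ell,\ |v|\le\min(a,20A\bar v)\}.$$
By (12), all units in it are donors, and the first three ratios in (9) are $1+o(1)$ there.

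Let $E_A(t)$ be the event that each of the intervals $t+A\ell[0,1]$, $t+A\ell[7,8]$ and $t-A\ell[7,8]$ contains some $T_j$ with $|v_j|\le\bar v$. By (7) and (10),
$$\mathbb P\{E_A(t)^c\}\le3e^{-cA}.\tag{13}$$

On $E_A(t)$, the match of $t$ costs at most $3A\omega\ell$, so it lies within $4A\ell$ of $t$. Each of the two outer donors costs at most $\omega\ell$ at its own position, and so beats that match there. The cell containing $t$ therefore lies in $(t-8A\ell,t+8A\ell)$.

Every position in this interval has a donor of cost at most $11A\omega\ell$. No unit of the caliper outside $B_A(t)$ is as cheap. On $E_A(t)$, the cell is thus determined by the donors in $B_A(t)$.

With probability tending to one, $E_{A_N}(t)$ holds for all $t\in G$ at once. To see this, take an $N^{-2}$-net of $G$ and shrink the three rectangles at each net point by half. Since $\ell\gtrsim1/N$, (9) shows that these lie inside the rectangles of all neighbouring $t$. The union bound is $O(N^2e^{-cA_N})\to0$.

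Lemma S3 therefore applies. On the same event, (12) gives $\max_jp_j=o(n^{-1/2})$.

**Step 4: bias.** On that event, (8), (9) and (12) give
$$\Big|\sum_jp_jm_j-F_w(y)\Big|\le\int_{G^c}k+\int_Gk\,|m_{j(t)}-m(t)|\lesssim r_N+n^{-1/2-5\xi/4}\int_G\frac{dt}{D(t)}.$$
The last integral is $O(\log n)$, so the bias is $o(n^{-1/2})$.

**Step 5: variance.** Let $L(t)$ be the length of the cell containing $t$, multiplied by the indicator of $E_{A_N}(t)$. By Step 3, $L(t)/\ell(t)$ has exponential tails, uniformly on $G$. We claim that
$$\mathbb EL(t)=\ell(t)\{1+o(1)\}\quad\text{uniformly on }G.\tag{14}$$

For fixed $t$, use the coordinates
$$z_j=\frac{\rho(T_j)-\rho(t)}{s\omega\ell},\qquad b_j=\frac{\kappa|v_j|}{\omega\ell}.$$
The cost becomes a multiple of $|z_j-z|+b_j$. Compare these points with the process of Lemma 1, with both coordinates divided by $\Gamma(\zeta)$. That process has $\Gamma(\zeta)$ points per unit length, and penalties uniform on $[0,\zeta/\Gamma(\zeta)]$. Its cell at the origin has mean length exactly one.

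For fixed $A$, (7) and (9) show that the two intensities agree up to a factor $1+o(1)$ on the image of $B_A(t)$. By (10), this set has mass $O(A^2)$. The processes can therefore be coupled to coincide there with probability $1-o(1)$. The localization argument and the tail bound apply to both. Letting $N\to\infty$ and then $A\to\infty$ proves (14).

Now write
$$Q:=\sum_jp_j^2m_j(1-m_j)=\int_Gk(t)\,p_{j(t)}\,m_{j(t)}(1-m_{j(t)})\,dt.$$
On the event of Step 3 we have $p_{j(t)}\le2k(t)L(t)$. By (11) and (14), the integral over $G\setminus G_0$ is then bounded by a variable with mean $O(\sqrt{\epsilon_0}/n)$.

For $t\in G_0$ the whole cell lies in $G$, so the integrand is $\{1+o(1)\}k^2L\,m(1-m)$. On $G_0$ the variables $L(t)$ have second moments $O(n^{-2})$. They are independent at distances above a constant times $A_N/n$, because their boxes are then disjoint. Thus $\int_{G_0}k^2L\,m(1-m)$ has variance $O(A_Nn^{-3})=o(n^{-2})$.

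Using (14) and letting $\epsilon_0\to0$, we obtain $Q/V_N\overset p\to1$. Since $m_j(1-m_j)\asymp1$ whenever $p_j>0$, also $\sum_jp_j^2\asymp_p1/n$. By (6), $\widehat n\sum_jp_j^2\overset p\to1$, and so $\widehat n\asymp_pn$.

**Step 6: the quantile.** Given all $(T_j,v_j)$, the indicators $\mathbf 1(Y_j\le y)$ are independent with means $m_j$. Since $\max_jp_j^2/Q\overset p\to0$, the Lindeberg theorem applies. With (6) and Step 4, it gives
$$V_N^{-1/2}\{\widehat F_w(y)-F_w(y)\}\overset d\to\mathcal N(0,1).\tag{15}$$
Take $y=q+uV_N^{1/2}/f_w$, so that $F_w(y)=\tau+\{u+o(1)\}V_N^{1/2}$. Then
$$\mathbb P\{\widehat q_\tau(w)\le y\}=\mathbb P\{\widehat F_w(y)\ge\tau\}\to\Phi(u).\qquad∎$$

### S.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Pass to a subsequence on which $a$ has a limit in $[0,\infty]$.

Suppose first that $a\to0$. Use Lemma S3 with $\delta'=\delta$ and $G=G_0$. There $\ell\asymp1/(N\delta)$ and $\bar v=a\to0$, so Step 3 remains valid. Hence $\max_jp_j\to0$ and $\sup_{G_0}|m_{j(t)}-m(t)|\to0$ in probability. Apply Chebyshev's inequality and let $\epsilon_0\to0$, to get $\widehat F_w(y)\overset p\to F_w(y)$.

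By Fubini's theorem,
$$F_{a,\gamma}(y)=\int h_\gamma(t)\,m^{(a)}(t)\,dt,\qquad m^{(a)}(t)=\mathbb E\big[F(y\mid w,\mathbf C)\,\big|\,|\gamma'\mathbf C-t|\le a\big].$$
Lemma S1 shows that this also tends to $F_w(y)$ as $a\to0$. This proves (i) in the first case.

Suppose now that the limit of $a$ is positive, so that $s\to0$ and $w\ne\alpha$. Redefine the positions as $t=\gamma'\mathbf c$ and $T_j=\gamma'\mathbf C_j-v_j$. Throughout the caliper, the score is a strictly monotone function of the position. On bounded sets its derivative is constant up to a factor $1+o(1)$.

Put $n=Ns$, $I=[x_--1,x_++1]$ and $\delta'=s\min(a,x_+-x_-+1)$. Every unit of the caliper with $T_j\in I$ is a donor. On $I$, the $T_j$ have intensity
$$ne_0\,\mathbb P(|\gamma'\mathbf C-T|\le a)\{1+o(1)\}.$$
This time we condition on the $T_j$ only. The working GPS is constant given $T_j$, so
$$m_j:=\mathbb P(Y_j\le y\mid T_j)=m^{(a)}(T_j)+O(s+N^{-1/2}).$$

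By Lemma S1, on a neighbourhood of $[x_-,x_+]$ of fixed width, the intensity has order $n$ and $m^{(a)}$ is uniformly Lipschitz. The largest gap between donors there is $O_p(\log n/n)$. Lemma S3 therefore applies with $G$ equal to the whole support. Since $s\gtrsim N^{-1/2}$,
$$\max_jp_j=O_p(\log n/n),\qquad\sum_jp_jm_j=F_{a,\gamma}(y)+O_p(\log n/n+s).$$
Chebyshev's inequality completes (i).

In (ii), $a\to\infty$. On $I$ the intensity is $ne_0\{1+o(1)\}$, and $m^{(a)}=F_w(y)$ for large $N$. The condition $Ns^3\to0$ makes both the bias and $r_N$ negligible at the scale $n^{-1/2}$.

Steps 3 and 5 apply to the points $T_j$, with $\zeta=0$, $k=h_\gamma$ and $\ell=3/(2ne_0)$. Templates within $\epsilon_0$ of an endpoint contribute $O(\epsilon_0/n)$ in mean, because $h_\gamma$ is bounded. For $y\to q$ we obtain
$$Q=\frac{3\tau(1-\tau)}{2ne_0}\int h_\gamma^2\ \{1+o_p(1)\}.$$
Step 6 concludes the proof. ∎

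*Proof of Theorem 3.* Take $\delta'=\delta$, $n=N\delta$ and $\kappa=0$. A donor now has position $T_j=|\gamma'\mathbf C_j-x_0|$, which does not involve $v_j$. The intensity (7) becomes $Ns\rho(T)k(T)\{1+O(\delta+N^{-1/2})\}$, and (8) becomes $m_j=m(T_j)+O(\delta+N^{-1/2})$.

Thus (9) is needed only at $v=0$, and (12) only for $\ell$. These were the only uses of the condition on $\delta/s_N$. The additional error in $r_N$ and in Step 4 is $O(\delta)=o(n^{-1/2})$. The rest of Section S.3 is unchanged. ∎

### S.5 Proofs of the corollaries

*Corollaries 1 and 4.* In Corollaries 1 and 4(i), $\zeta\to\infty$ uniformly on each $G_0$. Lemma 1 and (11) give
$$V_N\sim c_*\Big(\frac{\kappa_N}{2Ns}\Big)^{1/2}\int\frac{m(1-m)k^{3/2}}{(\rho\omega)^{1/2}}\,dt.$$
If $\beta\ne0$, Lemma S1 and (11) allow us to replace the working parameter by the true one. The substitution $r=\rho(t)$ then gives Corollary 1.

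If $\beta_N=0$, then $k$ is a translate or reflection of $h_\gamma$, and $\rho\to e_0$ and $\omega\to e_1$ uniformly on its support. In Lemma S2 we have $\tilde\beta=U/\sqrt N$. Conditioning on $\mathcal Z$ and then integrating gives Corollary 4(i). The same argument with Theorem 2(ii) gives Corollary 4(ii). ∎

*Corollary 2.* For $\lambda<1$, use Theorem 1. If $\lambda=1$ and $\sqrt N\delta\to0$, then $a\to0$, and the first case in the proof of Theorem 2 gives consistency.

For the converse, let $C$ be uniform on $[-\sqrt3,\sqrt3]$. Let $Y(u)=u+C+\varepsilon'$, with $\varepsilon'$ an independent standard Normal variable. For $a=\sqrt3$ and $\gamma=\pm1$, direct integration gives
$$R(x)=\log\frac4{1+|x|/\sqrt3}.$$
Hence
$$F_{a,\gamma}(w+y)-F_w(w+y)=\frac1{2\sqrt3}\int_0^{\sqrt3}\{R(x)-1\}\{\Phi(y-x)+\Phi(y+x)\}\,dx.$$
For $y>0$ both factors are strictly decreasing in $x$, and the first integrates to zero. The difference is therefore positive.

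Let $\tau>1/2$. By continuity there is $y_0<q$ such that $F_{a,\gamma}(y_0)-\tau$ is bounded below by a positive constant for all $a$ near $\sqrt3$. Take a subsequence on which $\sqrt N\delta\to c\in(0,\infty]$.

If $c<\infty$, let $\beta_N=0$. Then $\widehat a\overset d\to c/|U|$, which lies near $\sqrt3$ with positive probability. If $c=\infty$, let $\beta_N=\delta/\sqrt3$, so that $\widehat a\overset p\to\sqrt3$. In both cases, Theorem 2(i) shows that $\mathbb P\{\widehat q_\tau(w)\le y_0\}$ does not tend to zero. The case $\tau<1/2$ is symmetric. ∎

*Corollary 3.* The interval covers $q$ whenever $|\widehat F_w(q)-\tau|<z/(2\sqrt{\widehat n})$. Since $Q\le\frac14\sum_jp_j^2$, Step 5 gives $1/(4\widehat n)\ge V_N\{1-o_p(1)\}$. The coverage claim follows from (15).

For the QEE, reveal both calipers in Lemma S2 and include both sets of donors in Lemma S3. The calipers are eventually disjoint, so the two sums in Step 6 are conditionally independent. The two limits in (5) are therefore independent. ∎
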